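\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}^1}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\range}{Range}

\title{A short stability proof for the forwarding control of a class of semilinear infinite-dimensional systems}
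\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The forwarding controller of Vanspranghe, Brivadis and Paunonen for semilinear cascades on Hilbert spaces is revisited. Under their input-to-state stability, invariant graph and range assumptions, a short Lyapunov argument shows that the closed loop is semiglobally exponentially stable. This contains their theorems on local exponential and global asymptotic stability. It also removes the two extra hypotheses of the latter, one of which is that the driven subsystem has finite dimension. No compactness or invariance principle is used. When the drift and output nonlinearities have locally Lipschitz differentials, short proofs of their results on the invariant graph and on local set-point regulation are given as well.
\end{abstract}

\section{Introduction}

Forwarding is a method for stabilizing a cascade in which a stable controlled plant drives a neutrally stable system, such as an integrator of its output. One finds a graph $z = \M(x)$ that is invariant for the uncontrolled cascade, and then uses the control to reduce the deviation $\eta = z - \M(x)$. The method was developed for ordinary differential equations in \cite{MazPra96}, and has been applied to integral action in \cite{PouPra10,AstPra17,GiaAst22}. In infinite dimension, linear plants are treated in \cite{TerAnd19}, and input nonlinearities in \cite{MarBri20,MaAnd24}; see also \cite{DavLis26} for recent work on a heat-wave cascade.

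For plants with nonlinear dynamics, Vanspranghe and Brivadis \cite{VanBri23} studied integral action for contraction semigroups. Their result, which allows small constant references, is local under a range condition at the origin, and global if that condition holds uniformly over the state space. Vanspranghe, Brivadis and Paunonen \cite{VBP23} then considered semilinear plants that are semiglobally input-to-state stable, with the range condition at the origin only. Their main stabilization result has two parts. The closed loop is locally exponentially stable \cite[Theorem~2]{VBP23}. It is globally asymptotically stable if, moreover, the linear part of the plant is exponentially stable and the driven subsystem is finite-dimensional \cite[Theorem~3]{VBP23}. The first part is proved by confining solutions to a neighborhood of the origin where the feedback gain is coercive. For the second, $L^2$ estimates and a convergence lemma for stable semigroups give $x(t) \to 0$, finite dimension gives precompactness of the trajectory, and LaSalle's principle identifies the $\omega$-limit set. We are not aware of another proof.

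The present paper replaces both arguments with one inequality. The usual forwarding functional measures $x$ and $\eta$, while its dissipation measures $x$ and the control $u$. We observe that, on every bounded set,
\[
\|\eta\| \leq c \, (\|u\| + \|x\|).
\]
The dissipation therefore dominates the functional, which decays exponentially. This proves both parts at once, with an exponential rate on each bounded set of initial data and without the two extra hypotheses. The setting, the controller and, up to a weight, the functional are those of \cite{VBP23}; the use of $[x, \eta]$ as coordinates follows \cite{VanBri23}. Our contribution is the use of the inequality above far from the origin.

\paragraph*{Organization of the paper}
Section~\ref{sec:stab} contains the whole proof of the stabilization result. The next two sections are complements. Under a differentiability assumption on the nonlinearities, they give short proofs of two further theorems of \cite{VBP23} whose proofs there refer to \cite{VanBri23}: existence of the invariant graph (Section~\ref{sec:graph}) and local set-point regulation (Section~\ref{sec:reg}). No result of these two papers is used in our proofs.

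\paragraph*{Notation}
All norms are written $\|\cdot\|$, and $\B_E(0, r)$ is the open ball of radius $r$ about the origin of $E$. We write $\Lin(E_1, E_2)$ for the bounded linear operators, a star for the Hilbert adjoint, and $\dd f$ for the Fr\'echet differential of $f$. As in \cite{VBP23}, \emph{locally Lipschitz} means Lipschitz on each bounded set. A functional is \emph{quadratic-like} if it lies between two positive multiples of $\|\cdot\|^2$.

\section{Stability of the closed-loop cascade}
\label{sec:stab}

Let $X$, $U$ and $Y$ be real Hilbert spaces, and let $A$ generate a strongly continuous semigroup $\{e^{tA}\}_{t \geq 0}$ on $X$. We study the cascade
\begin{subequations}
\label{eq:cascade}
\begin{align}
\label{eq:x}
\dot{x} &= Ax + f(x) + g(x)u, \\
\label{eq:z}
\dot{z} &= Sz + Cx + h(x),
\end{align}
\end{subequations}
in which:
\begin{itemize}
\item $f : X \to X$, $g : X \to \Lin(U, X)$ and $h : X \to Y$ are locally Lipschitz, with $f(0) = 0$ and $h(0) = 0$;
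\item $C : \D(A) \to Y$ is linear and bounded for the graph norm of $A$;
\item $S \in \Lin(Y, Y)$ satisfies $S^* = -S$.
\end{itemize}
The following are Assumptions~1 and~2 of \cite{VBP23}.

\begin{as}[Semiglobal input-to-state stability]
\label{as:ISS}
There are a quadratic-like $V \in \Cone(X, \R)$ and $\beta > 0$ with
\begin{equation}
\label{eq:ISS0}
\dd V(x)[Ax + f(x) + g(x)u] \leq \beta \|u\|^2, \quad \forall x \in \D(A), \ \forall u \in U.
\end{equation}
For each bounded open $\B \subset X$, there are a quadratic-like $V_\B \in \Cone(X, \R)$ and $\alpha_\B, \beta_\B > 0$ with
\begin{equation}
\label{eq:ISS}
\dd V_\B(x)[Ax + f(x) + g(x)u] \leq -\alpha_\B V_\B(x) + \beta_\B \|u\|^2, \quad \forall x \in \D(A) \cap \B, \ \forall u \in U.
\end{equation}
\end{as}

\begin{as}[Invariant graph]
\label{as:graph}
Some $\M \in \Cone(X, Y)$, with $\M(0) = 0$ and $\dd\M$ locally Lipschitz, satisfies
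\begin{equation}
\label{eq:graph}
\dd\M(x)[Ax + f(x)] = S\M(x) + Cx + h(x), \quad \forall x \in \D(A).
\end{equation}
\end{as}

The forwarding feedback is
\begin{equation}
\label{eq:feedback}
u = \K(x)^* \eta, \quad \text{where} \quad \K(x) \triangleq \dd\M(x) g(x), \quad \eta \triangleq z - \M(x).
\end{equation}
Since $\dd\M$ and $g$ are Lipschitz and bounded on bounded sets, $\M$ and $\K$ are locally Lipschitz. As $\M(0) = 0$, for each bounded $\B \subset X$ there is thus $c_\B \geq 1$ such that
\begin{equation}
\label{eq:equiv}
c_\B^{-1} \|[x, z]\| \leq \|[x, \eta]\| \leq c_\B \|[x, z]\|, \quad \forall x \in \B, \ \forall z \in Y.
\end{equation}

We use the standard local theory of semilinear equations \cite[Theorem~11.1.5]{CurZwa20} in the following form. Let $\A$ generate a strongly continuous semigroup on a Hilbert space $H$, and let $G : H \to H$ be locally Lipschitz. Then $\dot{w} = \A w + G(w)$ has a unique maximal mild solution for each $w(0) \in H$. This solution is global if it is bounded. It depends continuously on $w(0)$, uniformly on compact subintervals of its interval of existence, and it is classical if $w(0) \in \D(\A)$.

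The first step is the energy estimate of \cite{VBP23}, which we include for completeness.

\begin{theo}[Well-posedness and boundedness]
\label{th:wp}
Let Assumptions~\ref{as:ISS} and~\ref{as:graph} hold. For each $[x_0, z_0] \in X \times Y$, the closed loop \eqref{eq:cascade}, \eqref{eq:feedback} has a unique global mild solution. It is classical if $x_0 \in \D(A)$, and it depends continuously on $[x_0, z_0]$, uniformly on compact time intervals. For each $r > 0$ there is $R > 0$ such that all solutions starting in $\B_{X \times Y}(0, r)$ satisfy
\begin{equation}
\label{eq:bound}
\|x(t)\| < R, \quad \|\eta(t)\| < R, \quad \forall t \geq 0.
\end{equation}
\end{theo}

\begin{proof}
Take a real $\omega$ in the resolvent set of $A$ and put $Q \triangleq C(A - \omega)^{-1} \in \Lin(X, Y)$. The isomorphism $[x, z] \mapsto [x, z - Qx]$ conjugates the operator $[x, z] \mapsto [Ax, Cx]$, with domain $\D(A) \times Y$, to $[x, z] \mapsto [Ax, -\omega Qx]$. The latter is a bounded perturbation of the generator $[x, z] \mapsto [Ax, 0]$, so both are generators. The other terms of the closed loop are locally Lipschitz, and the local theory applies.

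Along classical solutions, \eqref{eq:graph} gives $\dot{\eta} = S\eta - \K(x)u$. Since $\langle S\eta, \eta \rangle = 0$ and $\K(x)^*\eta = u$,
\begin{equation}
\label{eq:eta}
\frac{\dd}{\dd t} \|\eta\|^2 = -2 \|u\|^2.
\end{equation}
By \eqref{eq:ISS0}, $V(x) + \beta \|\eta\|^2$ is nonincreasing.\footnote{The weight $\beta/4$ printed in \cite{VBP23} is too small for this step. The slip is harmless, as any weight above $\beta/2$ will do.} By density and continuous dependence, the same is true along mild solutions. As $V$ is quadratic-like, this and \eqref{eq:equiv} yield \eqref{eq:bound} on the interval of existence. Then $[x, z]$ is bounded by \eqref{eq:equiv}, so the solution is global.
\end{proof}

We come to the main result, which contains \cite[Theorems~2 and~3]{VBP23}.

\begin{theo}[Semiglobal exponential stability]
\label{th:main}
Let Assumptions~\ref{as:ISS} and~\ref{as:graph} hold, together with the range condition
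\begin{equation}
\label{eq:range}
\range \dd\M(0) g(0) = Y.
\end{equation}
For each $r > 0$ there are $N, \kappa > 0$ such that all solutions to \eqref{eq:cascade}, \eqref{eq:feedback} starting in $\B_{X \times Y}(0, r)$ satisfy
\begin{equation}
\label{eq:decay}
\|[x(t), z(t)]\| \leq N e^{-\kappa t} \|[x_0, z_0]\|, \quad \forall t \geq 0.
\end{equation}
In particular, the origin is locally exponentially stable and globally asymptotically stable.
\end{theo}

\begin{proof}
By density and continuous dependence, it suffices to consider classical solutions. Take $R$ as in \eqref{eq:bound}, let $\B \triangleq \B_X(0, R)$, and let $L$ be a Lipschitz constant of $\K$ on $\B$. Since $\K(0)$ is onto, the open mapping theorem gives $\lambda > 0$ with $\lambda \|y\| \leq \|\K(0)^* y\|$ for all $y \in Y$. Hence, at all times,
\begin{equation}
\label{eq:key}
\lambda \|\eta\| \leq \|\K(x)^* \eta\| + \|\K(x) - \K(0)\| \, \|\eta\| \leq \|u\| + LR \|x\|.
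\end{equation}
Let $W \triangleq V_\B(x) + \beta_\B \|\eta\|^2$. By \eqref{eq:key} and the quadratic lower bound on $V_\B$, there is $\kappa > 0$, depending on $r$ but not on the solution, such that
\[
W \leq V_\B(x) + \frac{2\beta_\B}{\lambda^2} \left( \|u\|^2 + L^2 R^2 \|x\|^2 \right) \leq \frac{1}{2\kappa} \left( \alpha_\B V_\B(x) + \beta_\B \|u\|^2 \right).
\]
Then \eqref{eq:ISS} and \eqref{eq:eta} give
\[
\dot{W} \leq -\alpha_\B V_\B(x) - \beta_\B \|u\|^2 \leq -2\kappa W,
\]
so $W(t) \leq e^{-2\kappa t} W(0)$. Since $W$ is quadratic-like in $[x, \eta]$, \eqref{eq:decay} follows from \eqref{eq:equiv}.
\end{proof}

\begin{rem}
The comparison of $\K(x)$ with $\K(0)$ also underlies \cite[Lemma~4.1]{VanBri23} and the proof of \cite[Theorem~2]{VBP23}. There, the error $\|\K(x) - \K(0)\| \|\eta\|$ is absorbed into $\lambda \|\eta\|$, which requires $x$ to be small. In \eqref{eq:key} it is bounded by a multiple of $\|x\|$, which the plant dissipates. This only requires the state to be bounded, and $\K(x)$ may even vanish away from the origin.
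\end{rem}

\begin{rem}
The constants in \eqref{eq:decay} cannot in general both be independent of $r$. Take $X = U = Y = \R$, $A = C = S = 0$, $f(x) = h(x) = -x/(1 + x^2)$ and $g(x) = (1 + x^2)^{-1/2}$. The hypotheses hold with $\M(x) = x$ and $V(x) = V_\B(x) = x^2$, since $\dot{V} \leq -x^2/(1 + x^2) + u^2$. On the invariant line $z = x$ we have $u = 0$ and $|\dot{x}| \leq 1/2$, which rules out global exponential stability.
\end{rem}

\section{Constructing the invariant graph}
\label{sec:graph}

We now derive Assumption~\ref{as:graph} from Assumption~\ref{as:ISS} and the smoothness condition of \cite[Theorem~4]{VBP23}. That theorem also assumes a coercive quadratic Lyapunov functional for $A$, which we shall not need.

\begin{as}
\label{as:smooth}
Both $f$ and $h$ have locally Lipschitz Fr\'echet differentials, and these vanish at $0$.
\end{as}

The last requirement is a normalization, as $\dd f(0)$ and $\dd h(0)$ can be moved into $A$ and $C$. Let $\{\T_t\}_{t \geq 0}$ be the semiflow of $\dot{x} = Ax + f(x)$. By \eqref{eq:ISS0} with $u = 0$, solutions starting in a ball $\B$ are global and stay in a larger ball. Applying \eqref{eq:ISS} on the larger ball, we find $c, \mu > 0$, depending on $\B$, such that
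\begin{equation}
\label{eq:T}
\|\T_t x\| \leq c e^{-\mu t} \|x\|, \quad \forall x \in \B, \ \forall t \geq 0.
\end{equation}
Such decay passes to the linear part by a classical scaling argument.

\begin{lem}
\label{lem:lin}
Let $\A$ generate a strongly continuous semigroup on a Hilbert space $H$, and let $G : H \to H$ be locally Lipschitz with $G(w) = O(\|w\|^2)$ near $0$. If all solutions to $\dot{w} = \A w + G(w)$ with small enough initial data satisfy $\|w(t)\| \leq N e^{-\mu t} \|w(0)\|$ for $t \geq 0$, then $\|e^{t\A}\| \leq N e^{-\mu t}$ for $t \geq 0$.
\end{lem}

\begin{proof}
Fix $t \geq 0$ and $v \in H$. By Duhamel's formula, the solution starting at $\eps v$ equals $\eps e^{t\A} v + O(\eps^2)$ at time $t$. Divide by $\eps$ and let $\eps \to 0^+$.
\end{proof}

Thus, under Assumptions~\ref{as:ISS} and~\ref{as:smooth}, $\{e^{tA}\}_{t \geq 0}$ is exponentially stable and $A$ has a bounded inverse. The formulas below and their verification follow \cite{VBP23}; what we shorten is the proof of regularity. It combines two classical devices: Gr\"onwall's lemma with an integrable coefficient, as in \cite{Bel53}, and the converse of Taylor's theorem.

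\begin{theo}[Existence and regularity of $\M$]
\label{th:graph}
Let Assumptions~\ref{as:ISS} and~\ref{as:smooth} hold. Exactly one $\M_0 \in \Lin(X, Y)$ satisfies $\M_0 A = S\M_0 + C$ on $\D(A)$. Exactly one Fr\'echet differentiable map $\M$ with $\M(0) = 0$ satisfies \eqref{eq:graph}, namely
\begin{equation}
\label{eq:M}
\M(x) = \M_0 x + \int_0^{+\infty} e^{-tS} q(\T_t x) \, \dd t, \quad \text{where} \quad q \triangleq \M_0 f - h.
\end{equation}
Its differential is locally Lipschitz, and $\dd\M(0) = \M_0$.
\end{theo}

\begin{proof}
\emph{The linear equation.} The operators $e^{tS}$ are isometries, so $Jx \triangleq \int_0^{+\infty} e^{-tS} CA^{-1} e^{tA} x \, \dd t$ defines $J \in \Lin(X, Y)$. Integrating the time derivative of the integrand gives $JA - SJ = -CA^{-1}$ on $\D(A)$. Hence $\M_0 \triangleq CA^{-1} - SJ$ satisfies $\M_0 A = S\M_0 + C$.

\emph{Regularity.} Let $\F(x)$ be the integral in \eqref{eq:M}, which converges by \eqref{eq:T}. Fix an open ball $\B$ centered at $0$, and let $c$ denote various constants depending on $\B$. Choose $\mu > 0$ such that $\|e^{tA}\| + \|\T_t x\| \leq c e^{-\mu t}$ for all $x \in \B$ and $t \geq 0$. For $a \geq 0$ and continuous $\varphi \geq 0$, Gr\"onwall's lemma applied to $e^{\mu t} \varphi(t)$ shows that
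\begin{equation}
\label{eq:gronwall}
\varphi(t) \leq c e^{-\mu t} \Big( a + \int_0^t \varphi(s) \, \dd s \Big) \ \ \forall t \geq 0 \quad \Longrightarrow \quad \varphi(t) \leq c e^{c/\mu} e^{-\mu t} a \ \ \forall t \geq 0.
\end{equation}
Let $x, x + \delta \in \B$ and put $\Delta(t) \triangleq \T_t(x + \delta) - \T_t x$. Let $v$ be the mild solution to the linear problem $\dot{v} = Av + \dd f(\T_t x) v$, $v(0) = \delta$. Since $\dd f$ and $\dd q$ are locally Lipschitz and vanish at $0$, their norms are at most $c e^{-\mu t}$ on the segment from $\T_t x$ to $\T_t(x + \delta)$. By Duhamel's formula, \eqref{eq:gronwall} therefore applies to $\|\Delta\|$ and to $\|v\|$ with $a = \|\delta\|$, whence
\begin{equation}
\label{eq:first}
\|\Delta(t)\| + \|v(t)\| \leq c e^{-\mu t} \|\delta\|.
\end{equation}
For $p = f$ and for $p = q$, Taylor's formula now gives
\begin{equation}
\label{eq:taylor}
\|p(\T_t(x + \delta)) - p(\T_t x) - \dd p(\T_t x) v(t)\| \leq c e^{-2\mu t} \|\delta\|^2 + c e^{-\mu t} \|\Delta(t) - v(t)\|.
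\end{equation}
By the case $p = f$ and Duhamel's formula, \eqref{eq:gronwall} applies to $\|\Delta - v\|$ with $a = \|\delta\|^2$. Inserting the result into the case $p = q$ and integrating, we obtain
\begin{equation}
\label{eq:remainder}
\|\F(x + \delta) - \F(x) - \Lambda(x)\delta\| \leq c \|\delta\|^2, \quad \text{where} \quad \Lambda(x)\delta \triangleq \int_0^{+\infty} e^{-tS} \dd q(\T_t x) v(t) \, \dd t.
\end{equation}
The map $\Lambda(x)$ is linear, and bounded by \eqref{eq:first}. So $\F$ is differentiable on $\B$, with $\dd\F = \Lambda$ and $\dd\F(0) = 0$.

Write $E(x, x') \triangleq \F(x') - \F(x) - \Lambda(x)(x' - x)$. If $x, x' \in \frac{1}{3}\B$ and $\|\delta\| = \|x' - x\|$, then $x' + \delta \in \B$ and
\[
[\Lambda(x') - \Lambda(x)]\delta = E(x, x' + \delta) - E(x, x') - E(x', x' + \delta).
\]
By \eqref{eq:remainder}, the right-hand side has norm at most $6c\|\delta\|^2$, so $\|\Lambda(x') - \Lambda(x)\| \leq 6c \|x' - x\|$. As $\B$ is arbitrary, $\dd\M = \M_0 + \Lambda$ is locally Lipschitz.

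\emph{The nonlinear equation.} The semiflow property gives $\F(\T_t x) = e^{tS} \int_t^{+\infty} e^{-sS} q(\T_s x) \, \dd s$. For $x \in \D(A)$, differentiation at $t = 0$ yields $\dd\F(x)[Ax + f(x)] = S\F(x) - q(x)$. Adding the identity $\M_0[Ax + f(x)] = S\M_0 x + Cx + \M_0 f(x)$, we get \eqref{eq:graph}.

\emph{Uniqueness.} Let $\Psi$ be the difference of two differentiable solutions vanishing at $0$. For $x \in \D(A)$, the function $t \mapsto e^{-tS} \Psi(\T_t x)$ has zero derivative and tends to $0$ at infinity. So $\Psi$ vanishes on $\D(A)$, and on $X$ by density. The same argument with $e^{tA}$ in place of $\T_t$ applies to $\M_0$.
\end{proof}

\begin{coro}[Stability under non-resonance]
\label{co:nonres}
Let Assumptions~\ref{as:ISS} and~\ref{as:smooth} hold, and define $\M$ by \eqref{eq:M}. If $\range \M_0 g(0) = Y$, the conclusions of Theorem~\ref{th:main} hold. For $S = 0$, this condition is $\range CA^{-1} g(0) = Y$.
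\end{coro}

\begin{proof}
Combine Theorems~\ref{th:main} and~\ref{th:graph}, recalling that $\dd\M(0) = \M_0 = CA^{-1} - SJ$.
\end{proof}

\section{Regulation to small set-points}
\label{sec:reg}

Let $S = 0$. Given a reference $\yr \in Y$, replace \eqref{eq:z} with
\begin{equation}
\label{eq:int}
\dot{z} = Cx + h(x) - \yr,
\end{equation}
and keep the feedback \eqref{eq:feedback}, with $\M$ as in \eqref{eq:M}. The next statement is \cite[Theorem~5]{VBP23}. We deduce it from the persistence of an exponentially stable equilibrium under small perturbations, a principle used for finite-dimensional integral action in \cite{PouPra10,AstPra17}.

\begin{theo}[Local set-point regulation]
\label{th:reg}
Let Assumptions~\ref{as:ISS} and~\ref{as:smooth} hold, with $S = 0$ and $\range CA^{-1} g(0) = Y$. For all small enough $\yr$, the closed loop \eqref{eq:x}, \eqref{eq:int}, \eqref{eq:feedback} has a locally exponentially stable equilibrium $[x^\star, z^\star] \in \D(A) \times Y$ with $Cx^\star + h(x^\star) = \yr$. The solution starting at the origin converges to it.
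\end{theo}

\begin{proof}
Put $w \triangleq [x, z]$ and $\Gamma(x) \triangleq g(x)\K(x)^*$. The closed loop reads $\dot{w} = \A w + G(w) - [0, \yr]$, where
\begin{align*}
\A w &\triangleq \big[ Ax + \Gamma(0)(z - \M_0 x), \ Cx \big], \\
G(w) &\triangleq \big[ f(x) + (\Gamma(x) - \Gamma(0))(z - \M(x)) - \Gamma(0)(\M(x) - \M_0 x), \ h(x) \big].
\end{align*}
The operator $\A$, with domain $\D(A) \times Y$, is a bounded perturbation of the generator in the proof of Theorem~\ref{th:wp}. We have $G(0) = 0$. Each term of $G$ either is a product of two locally Lipschitz maps vanishing at $0$, or has a locally Lipschitz differential vanishing at $0$. Hence the Lipschitz constant of $G$ on $\{\|w\| \leq \rho\}$ is $O(\rho)$ as $\rho \to 0$. Corollary~\ref{co:nonres} and Lemma~\ref{lem:lin}, applied with $\yr = 0$, give $N \geq 1$ and $\mu > 0$ with $\|e^{t\A}\| \leq N e^{-\mu t}$. In particular, $\|\A^{-1}\| \leq N/\mu$.

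Fix $\rho > 0$ such that this Lipschitz constant is at most $\mu/(2N)$. Let $\eps \triangleq \rho/(4N)$ and $\|\yr\| \leq \mu\eps/(2N)$. Then $w \mapsto \A^{-1}([0, \yr] - G(w))$ maps $\{\|w\| \leq \eps\}$ into itself with Lipschitz constant at most $1/2$. Its fixed point $w^\star = [x^\star, z^\star] \in \D(\A)$ is an equilibrium, so $Cx^\star + h(x^\star) = \yr$. As long as a solution stays in $\{\|w\| \leq \rho\}$, Duhamel's formula and Gr\"onwall's lemma give
\[
\|w(t) - w^\star\| \leq N e^{-\mu t/2} \|w(0) - w^\star\|.
\]
If $\|w(0) - w^\star\| \leq 2\eps$, this implies $\|w(t)\| \leq (2N + 1)\eps < \rho$. The solution is then global and the estimate holds for all $t \geq 0$. This covers the case $w(0) = 0$.
\end{proof}

\section{Concluding remarks}

Under Assumptions~\ref{as:ISS} and~\ref{as:graph} and the range condition \eqref{eq:range}, the forwarding functional associated with each ball is a strict Lyapunov functional on bounded sets of states with $x$ in that ball. Local exponential and global asymptotic stability thus come from one estimate, whatever the dimension of $Y$. Any application of \cite[Theorem~3]{VBP23} gains an exponential rate on bounded sets without further verification.

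The argument uses the surjectivity of $\dd\M(0) g(0)$, which forces $\dim U \geq \dim Y$. For oscillatory internal models with few inputs, a controllability condition on the pair $(S, \dd\M(0) g(0))$ would be more natural. Inequality \eqref{eq:key} is then unavailable, and we have not treated that case.

\end{document}
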